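# Approximation Limits of Influence Maximization with Priority in Social Networks with Strong Ties

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Influence Maximization with Priority (IMP) problem asks for $k$ seeds of maximum influence spread among those that activate at least $T\le k$ nodes of a priority set $U$ in expectation. The guarantee of Pham et al. for this problem falls to $1/k$ when $T=k-1$. We show how far it can be improved, for integer thresholds under the Independent Cascade model. Suppose that every nonzero probability with which a single seed activates a priority node is at least $\gamma$. For $T<k$ and $|U|\ge 2T$, we prove that the best polynomial-time ratio is $\Theta(\gamma)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The hardness holds on one-hop networks with equal edge probabilities, and the matching randomized algorithm relaxes neither the budget nor the threshold. When all edge probabilities equal 1, we give a $1/2$-approximation for any number of overlapping priority sets whose thresholds sum to at most $k$. Under the same complexity assumption, ratio $0.631<1-1/e$ is impossible on these networks, even with one priority set.

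**Keywords:** social networks; influence maximization with priority; hardness of approximation; approximation algorithm

## 1. Introduction

A viral marketing campaign often has two goals: to reach many users, and to reach enough users of a particular kind. The first goal is the Influence Maximization (IM) problem, whose optimal approximation ratio is $1-1/e$ [1,2]. Pham et al. [3] added the second goal as a constraint. In their IMP problem, the $k$ seeds must have influence at least $T$ on a priority set $U$. They assume $T\le k$, so the constraint can be met by seeding priority users directly. The remaining $t=k-T$ seeds then give the ratio $1-(1-1/k)^t$, which is only $1/k$ for $t=1$.

Paying separately for the two goals can be wasteful. For example, suppose that each influencer has a large audience and surely activates a different priority user. Then the influencers meet the threshold at no extra cost. Now let each influencer activate $\Delta$ priority users with probability $1/\Delta$ each. One influencer is still worth one priority user, but two overlapping influencers are worth slightly less than two. With no spare budget, the campaign must solve a packing problem.

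We show that when $T<k$ and $|U|\ge 2T$, this is the worst that can happen, up to a constant factor. Our contributions are the following.

- For sufficiently large $\Delta$ and $\gamma=1/\Delta$, we rule out ratio $13\gamma$ on one-hop networks with edge probability $\gamma$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 1). Thus, no constant can replace $1/k$ on general networks.
- We give the *Relax and Round* (RAR) algorithm. It has ratio $\Omega(\gamma)$ on networks of any depth whose nonzero seed-to-priority activation probabilities are at least $\gamma$, provided $T<k$ and $|U|\ge2T$ (Theorem 3).
- For deterministic networks, we give the *Greedy with Local Exchange* (GLE) algorithm, of ratio $1/2$ (Theorem 4). It handles multiple priority sets, a direction proposed in [3], when their thresholds sum to at most $k$. We also show that $1-1/e$ is unattainable on these networks for every fixed $T/k\in(0,1]$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 2).

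These results concern approximability only. The constant in the ratio of RAR is very small, and the exponent in the running time of GLE is very large.

**Related work.** Wang et al. [4] gave further algorithms for IMP and allowed thresholds up to $|U|$. We know of no earlier worst-case ratio independent of $k$ for the classes studied here. General methods for several submodular objectives [5–7] obtain a $1-1/e-\epsilon$ fraction of each target, so they may violate the threshold. Celis et al. [8] studied submodular selection with overlapping quotas and noted that quotas summing to at most $k$ ensure feasibility. For overlapping groups, their algorithms relax the quotas or need further assumptions.

Our reductions start from the results of Lee, Svensson and Thiery [9], Berman and Karpinski [10], and Feige [2]. RAR uses continuous greedy [11] and the sampling-and-alteration method for sparse packing problems [12]. Its new ingredient is a relaxation in which the overlap within an optimal solution pays for collisions during rounding. GLE builds on the savings analysis of set cover, where greedy takes the large sets and local search handles the small ones [13], and on submodular exchange arguments [14]. Its new ingredient is an exchange that controls savings and spread together.

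**Organization.** Section 2 defines the problem and Section 3 proves the hardness results. Sections 4 and 5 present RAR and GLE. Section 6 concludes.

## 2. Model and Problem Definition

### 2.1. Graph Notation and Independent Cascade Model

Let $G=(V,E)$ be a directed graph with $n$ nodes. In the Independent Cascade (IC) model, each edge $(u,v)$ is independently live with probability $p(u,v)\in(0,1]$. A seed set $S$ activates the nodes reachable from it by live paths. Let $\sigma(S)$ and $\sigma_U(S)$ be the expected numbers of active nodes in $V$ and in $U$. Both functions are monotone and submodular [1]. We write $f(A\mid B)=f(A\cup B)-f(B)$ and $x^+=\max\{x,0\}$.

### 2.2. Problem Definition

**Definition 1** (IMP [3])**.** *Given $G$, $U\subseteq V$, and integers $1\le T\le k\le n$ with $T\le|U|$, maximize $\sigma(S)$ subject to $|S|\le k$ and $\sigma_U(S)\ge T$.*

Let $S^*$ be an optimal solution, $\mathsf{OPT}=\sigma(S^*)$ and $t=k-T$. An algorithm has ratio $\rho$ if it returns a set that satisfies both constraints and has spread at least $\rho\,\mathsf{OPT}$. A randomized algorithm must do so with probability at least $2/3$.

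**Definition 2.** *Let $\pi_{vu}$ be the probability that the seed $v$ alone activates $u$. An instance is $\gamma$-strong if $\pi_{vu}\in\{0\}\cup[\gamma,1]$ for all $v\in V$ and $u\in U$. It is deterministic if every edge has probability 1.*

## 3. Hardness of Approximation

### 3.1. Networks with Strong Ties

We use the following result. Its proof is a randomized gap reduction, so it also applies to randomized algorithms.

**Lemma 1** ([9], Theorem 1.1)**.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for every $\epsilon>0$ and all sufficiently large $\Delta$, maximum matching in $\Delta$-uniform hypergraphs has no polynomial-time algorithm of ratio $(12+\epsilon)/\Delta$.*

**Theorem 1.** *Fix $t\ge1$ and a sufficiently large integer $\Delta$, and let $\gamma=1/\Delta$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, IMP has no polynomial-time algorithm of ratio $13\gamma$. This holds even if $k=T+t$, $|U|=2T$, every edge has probability $\gamma$, and no directed path has two edges.*

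**Proof.** Take a $\Delta$-uniform hypergraph with vertex set $X$ and maximum matching size $\nu$. We try every value of $\nu$. If $\nu<2\Delta(1+t\Delta^2)$, exhaustive search finds a maximum matching, so assume otherwise.

Let $U$ consist of $X$ and $2\nu+|X|$ isolated nodes. Put $T=\nu+|X|$, $k=T+t$ and $L=\Delta(k+|X|)$. For each hyperedge, create a node that points to its $\Delta$ vertices and to $L$ private leaves. All edges have probability $\gamma$. A maximum matching together with $|X|$ isolated nodes is feasible, so $\mathsf{OPT}\ge\gamma L\nu$.

Let $S$ be feasible, let $\mathcal A$ be its set of hyperedges, and let $\ell_u$ count the members of $\mathcal A$ containing $u$. These members activate $u$ with probability
$$1-(1-\gamma)^{\ell_u}\le\gamma\ell_u-\gamma^2(\ell_u-1)^+.$$
Every other seed adds at most 1 to $\sigma_U$. Hence
$$T\le\sigma_U(S)\le k-\gamma^2\sum_{u\in X}(\ell_u-1)^+.$$
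It follows that deleting at most $t\Delta^2$ members of $\mathcal A$ leaves a matching. Moreover,
$$\sigma(S)\le\gamma L|\mathcal A|+k+|X|=\gamma L(|\mathcal A|+1).$$
Ratio $13\gamma$ therefore gives a matching of size at least $13\gamma\nu-1-t\Delta^2\ge12.5\,\nu/\Delta$, contradicting Lemma 1. □

**Remark 1.** For $T=k$, every constant ratio is NP-hard already on $1/3$-strong instances with $|U|\ge2T$. Take a 3-dimensional matching instance on $3\nu$ vertices, $\nu\ge2$, and let these vertices form $U$. Let each triple point to its vertices with probability $(1+1/\nu)/3$, and put $T=k=\nu+1$. Add a disjoint large out-star. A feasible set can contain its center exactly when $\nu$ other seeds have priority influence $\nu+1$, that is, when a perfect matching exists.

### 3.2. Deterministic Networks

We use two gap reductions from satisfiability. Both hold for every fixed small $\eta>0$.

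- **Vertex cover** [10]. For graphs of maximum degree 4 on $152N$ vertices, it is hard to distinguish independence number above $(74-\eta)N$ from below $(73+\eta)N$. Such a graph has $m\le304N$ edges. We thus obtain a graph $H$ and an integer $\kappa$ such that the minimum vertex cover is at most $\kappa$ in the YES case and at least $\kappa+(1/304-\eta)m$ in the NO case. We may assume $\kappa<m$.
- **Maximum coverage** [2, proof of Theorem 5.3]. We obtain a set system on a universe $X$ and an integer $h$. In the YES case, $h$ sets cover $X$. In the NO case, any $h$ sets cover at most a $1-1/e+\eta$ fraction. Padding the formula makes $h$ exceed any prescribed polynomial in its original length.

**Theorem 2.** *Fix a rational $\tau\in(0,1]$ and $\epsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, deterministic IMP with $k=\lceil T/\tau\rceil$ has no polynomial-time algorithm of ratio*
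$$1-e^{-(1-\tau/304)}+\epsilon.$$
*In particular, ratio $0.631$ is impossible for $T=k$.*

**Proof.** Apply both reductions to the same formula, with $h\ge(m/\tau+1)/\eta$. If the set system has no fractional cover of weight at most $h$, linear programming identifies the NO case. Otherwise, some set always covers a $1/h$ fraction of the uncovered elements. Thus, $j\le h$ sets covering an $\alpha$ fraction extend to $h$ sets that leave at most a $(1-\alpha)e^{-(1-j/h)}$ fraction uncovered. In the NO case this gives
$$\alpha\le1-e^{-j/h}+e\eta. \tag{1}$$

Take $q$ disjoint copies of $H$. Create a node for each vertex and each edge, and let vertices point to their incident edges. Let $U$ be the set of edge nodes, $T=qm$ and $k=\lceil T/\tau\rceil$. Choose the least $q$ with $k-q\kappa\ge h$. Then $q\le h$ and $k-q\kappa\le(1+\eta)h$.

In a separate part of the network, create $L$ copies of each element of $X$. Add one node per set, pointing to all copies of its elements. Choose $L$ so that $\eta L$ exceeds $k$ plus the number of nodes in the first part.

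In the YES case, $\mathsf{OPT}\ge L|X|$. In the NO case, a feasible set has at least $q\kappa+(1/304-\eta)T$ seeds in the first part, because an edge seed can be replaced by an endpoint. Since $T\ge\tau(h-1)$, at most $(1-\tau/304+O(\eta))h$ seeds remain. By (1),
$$\mathsf{OPT}\le\left(1-e^{-(1-\tau/304)}+O(\eta)\right)L|X|.$$
Taking $\eta$ small proves the theorem. □

## 4. Relax and Round Algorithm

In this section the instance is $\gamma$-strong for a given $\gamma$, with $t\ge1$ and $|U|\ge2T$.

### 4.1. Estimators and Relaxation

By Hoeffding's inequality and a union bound, polynomially many sample graphs give the following with high probability:

- a monotone submodular function $f$, the average spread over the samples, with $\sigma(S)/2\le f(S)\le2\sigma(S)$ for all $S$;
- numbers $\hat\pi_{vu}$ with $\pi_{vu}-n^{-2}\le\hat\pi_{vu}\le\pi_{vu}$.

We condition on this event. We ignore pairs with no path from $v$ to $u$, and raise every other estimate to $\gamma$ if it is smaller.

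Let $v^*$ maximize $f(\{v\})$, and let $S_0$ consist of $v^*$ and $T$ priority nodes. This set is feasible and $f(S_0)\ge f(S^*)/k$. It suffices when $\gamma\le1/k$, so assume $\gamma>1/k$.

Define the convex piecewise-linear function
$$\psi(m)=\tfrac14\max\Big\{\gamma m,\ \max_{1\le i\le\lceil2/\gamma\rceil}\big(2i\gamma m-i^2\gamma^2\big)\Big\},\qquad 0\le m\le2.$$
It satisfies $\psi(m)\le m^2/4$ when $m=0$ or $m\ge\gamma$. On all of $[0,2]$,
$$m(m+\gamma)/11\le\psi(m)\le m/2. \tag{2}$$
For the left inequality, use the first term if $m\le\gamma$. Otherwise, $i=\lfloor m/\gamma\rfloor$ gives $\psi(m)\ge3m^2/16$.

The relaxation has variables $x_v\in[0,1]$ and $a_{vu},b_{vu}\ge0$. We call $a_{vu}$ and $b_{vu}$ the *primary* and *secondary claims* of seed $v$ on $u\in U$. Put
$$m_u=\sum_v\hat\pi_{vu}b_{vu},\qquad W=\sum_{v,u}\hat\pi_{vu}(a_{vu}+b_{vu}),\qquad Q=\sum_u\psi(m_u).$$
The constraints are
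$$\sum_vx_v\le k,\qquad a_{vu}+b_{vu}\le x_v,\qquad\sum_va_{vu}\le1,\qquad m_u\le2, \tag{3}$$
$$W-Q\ge T-1,\qquad W\le2T. \tag{4}$$
With one auxiliary variable for each $\psi(m_u)$, they form a linear system of polynomial size.

**Lemma 2.** *The indicator vector of $S^*$ extends to a solution of (3)–(4).*

**Proof.** Fix a node $u\in U$ that $S^*$ can reach. Let $r_1\ge r_2\ge\cdots$ be the estimates $\hat\pi_{vu}$ for $v\in S^*$. The events that individual seeds fail to reach $u$ are decreasing, so they are positively correlated by Harris' inequality [15]. Hence $u$ is active with probability at most $1-\prod_i(1-r_i)+k/n^2$.

Put $m'=\sum_{i\ge2}r_i$. Since $r_1+\dots+r_{i-1}\ge r_2+\dots+r_i$,
$$1-\prod_i(1-r_i)\le r_1+\sum_{i\ge2}r_i\,e^{-(r_2+\dots+r_i)}\le r_1+\int_0^{m'}e^{-z}dz=r_1+1-e^{-m'}.$$
Let $m=\min\{m',2\}$, so that $m=0$ or $m\ge\gamma$. Since $e^{-m'}\ge(1-m/2)^2$, the last expression is at most $r_1+m-\psi(m)$.

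Give the first seed $a_{vu}=1$ and every other seed $b_{vu}=m/m'$. Then (3) holds, and summing over $u$ gives $W-Q\ge T-1$. If $W>2T$, scale all claims so that $W=2T$. By (2), we then have $W-Q\ge W/2=T$. □

Let $F(x)$ be the expected value of $f$ on a set containing each $v$ independently with probability $x_v$. Given linear optimization over a polytope in $[0,1]^V$, continuous greedy [11] finds with high probability a point whose $F$-value is at least $1-1/e-o(1)$ times the best value of an integral point. By Lemma 2, we obtain a solution of (3)–(4) with $F(x)\ge f(S^*)/2$.

### 4.2. Algorithm Description and Theoretical Analysis

**Algorithm description.** We first convert the fractional solution into *offers*. For a seed $v$ and $\xi\in[0,x_v)$, make a primary claim on $u$ if $\xi<a_{vu}$, and a secondary claim if $a_{vu}\le\xi<a_{vu}+b_{vu}$. Either claim has *value* $\hat\pi_{vu}$. This divides $[0,x_v)$ into at most $2|U|+1$ intervals on which the claims are constant. Each interval is an offer $j$ with seed $v$. Its weight $y_j$ is the length of the interval, and its value $w_j$ is the total value of its claims.

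If $w_j\ge3$, divide its claims into groups of value in $[2,3)$ and discard a remainder of value below 2. Replace $j$ by one offer per group, each with the same seed and weight. Every offer now has value below 3, and therefore at most $3/\gamma$ claims. Fix an order on the offers, and put $c=10^{-5}$ and $s=c\gamma$.

**Algorithm 1: Relax and Round (RAR)**

1. Compute $S_0$, the fractional solution and the offers.
2. Repeat the following round $\lceil\log_2(2/\delta)\rceil$ times.
   - Sample a set $R$ of offers independently. Take $j$ with probability $sy_j$ if $w_j\ge1$, and $csy_j$ otherwise.
   - Discard $j\in R$ if it and a later offer of $R$ have primary claims on the same node. Let $K$ be the set of remaining offers.
   - Call a claim of an offer in $K$ *valid* if it is primary, or if no other offer of $R$ claims its node. Let $\omega$ be the total value of the valid claims.
   - Accept if $|K|\le k$, there are at most $T$ valid claims, and $\omega\ge|K|-t$. In that case, record the seeds of $K$ together with $\lceil(T-\omega)^+\rceil$ priority nodes that carry no valid claim.
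3. Return the best set under $f$ among $S_0$ and the recorded sets.

**Theoretical analysis.** We first bound the probability of acceptance, and then the spread.

**Lemma 3.** *Every recorded set is feasible, and each round accepts with probability at least $0.86$.*

**Proof.** Valid claims lie on distinct nodes. In an accepted round, at least $|U|-T\ge T$ priority nodes carry no valid claim, so the additional seeds exist. The recorded set has priority influence at least $\omega+\lceil(T-\omega)^+\rceil\ge T$. Its size is at most $k$, because $(T-\omega)^+\le k-|K|$ and the right side is an integer.

Define the total surplus and deficit by
$$P=\sum_jy_j(w_j-1)^+,\qquad D=\sum_jy_j(1-w_j)^+.$$
Before splitting, $P-D=W-\sum_vx_v\ge Q-t-1\ge Q-2t$. If an offer splits into $g\ge1$ groups, their surpluses $w-1$ sum to some $z\ge g$. The original surplus is below $z+g+1\le3z$. Thus, after splitting,
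$$D+Q\le3P+2t. \tag{5}$$

We have $\sum_jy_j\le k+W/2\le2k$, and the total weight of all claims is at most $W/\gamma\le2T/\gamma$. By Markov's inequality, each of the first two acceptance tests fails with probability at most $2c$.

For the third test, let $X=\sum_{j\in R}(w_j-1)^+$. Let $Y$ be the sum of three losses:

- the surpluses of discarded offers;
- the deficits of sampled offers;
- the values of sampled secondary claims whose node is also claimed by another sampled offer.

Then $\omega-|K|\ge X-Y$. Primary claims on a node have total weight at most 1, so a sampled offer is discarded with probability at most $3s/\gamma=3c$. All claims on $u$ have total weight at most $1+m_u/\gamma$. By independence, (2) and (5),
$$
\begin{aligned}
\mathbb E[Y]&\le3csP+csD+\sum_us\,m_u\cdot s\,(1+m_u/\gamma)\\
&\le3csP+csD+11csQ\\
&\le36c\,(sP+t).
\end{aligned}
$$
Hence $Y\le(sP+t)/81$ with probability at least $0.97$.

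If $sP\le80$, then $X+t\ge(sP+t)/81$ always holds, since $t\ge1$. Otherwise, $\mathbb E[X]=sP$ and $\mathrm{Var}[X]\le2sP$, so Chebyshev's inequality gives $X\ge sP/2$ with probability at least $0.9$. In both cases $X-Y\ge-t$ with probability at least $0.87$. A union bound finishes the proof. □

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. On every $\gamma$-strong instance with $T<k$ and $|U|\ge2T$, RAR returns with probability at least $1-\delta$ a feasible set $S$ with $\sigma(S)\ge c_0\gamma\,\mathsf{OPT}$. Its running time is polynomial in the input size and $\log(1/\delta)$.*

**Proof.** Evaluate $f$ on a set of offers through their seeds. This extension is monotone and submodular. Each seed $v$ appears in $R$ independently with probability at least $1-e^{-csx_v}\ge csx_v/2$. Since $F$ is monotone and concave along nonnegative directions,
$$\mu:=\mathbb E[f(R)]\ge\frac{cs}2F(x)\ge\frac{c^2\gamma}4f(S^*).$$
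If $f(\{v^*\})\ge\mu/40$, then $f(S_0)\ge\mu/40$. Otherwise, the Efron–Stein inequality and submodularity give
$$\mathrm{Var}[f(R)]\le\mathbb E\sum_{j\in R}\big(f(R)-f(R\setminus\{j\})\big)^2\le f(\{v^*\})\,\mu\le\mu^2/40.$$
So $f(R)\ge\mu/2$ with probability at least $0.9$.

Let $R_{<j}$ be the set of sampled offers before $j$. Submodularity gives
$$f(R)-f(K)\le\sum_{j\in R\setminus K}f(\{j\}\mid R_{<j}).$$
Whether a sampled offer $j$ is discarded depends only on later offers, so this sum has expectation at most $3c\mu$. It exceeds $\mu/4$ with probability at most $12c$. By Lemma 3, a round therefore records a set with $f\ge\mu/4$ with probability above $1/2$.

Allow failure probability $\delta/2$ for estimation and continuous greedy, and $\delta/2$ for the rounds. In either case the output has $f(S)\ge\mu/40$, so $\sigma(S)\ge c^2\gamma\,\mathsf{OPT}/640$. □

Theorem 3 and Theorem 1 with $\Delta=\lfloor1/\gamma\rfloor$ together give the optimal ratio $\Theta(\gamma)$.

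## 5. Greedy with Local Exchange Algorithm

We now consider deterministic networks with priority sets $U_1,\dots,U_r$, which may overlap. The integer thresholds satisfy $1\le T_i\le|U_i|$ and $T:=\sum_iT_i\le k$. Put
$$g(S)=\sum_i\min\{T_i,\sigma_{U_i}(S)\}.$$
A set of at most $k$ seeds is feasible when $g(S)=T$. Whenever $g(S)<T$, some priority node increases $g$ by at least 1.

### 5.1. Algorithm Description

The first phase builds a set $S_1$ by adding nodes that increase $g$ by at least 4, until none remains. Let $T_i'=(T_i-\sigma_{U_i}(S_1))^+$ and $T'=\sum_iT_i'$. Then $|S_1|\le(T-T')/4\le(k-T')/4$.

A *unit* of index $i$ is a pair $(i,u)$ such that $u\in U_i$ is not reached by $S_1$. A *block* consists of a seed and a nonempty set of units whose nodes it reaches. A *packing* is a collection of blocks with disjoint unit sets and at most $T_i'$ units of each index $i$. A seed may occur in several blocks. By the first phase, each block of a packing has at most three units.

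The *saving* $\mathrm{sv}(M)$ of a packing $M$ is its number of units minus its number of blocks. We evaluate $\sigma$ on blocks through their seeds. Two packings are *neighbors* if they differ in at most $C=5\cdot10^7$ blocks.

**Algorithm 2: Greedy with Local Exchange (GLE)**

1. Compute $S_1$.
2. For each $d=0,\dots,T'$, start with $M=\emptyset$ and do the following.
   - While a neighbor lexicographically increases $(\min\{\mathrm{sv}(M),d\},\sigma(M))$, move to it. After each move, delete units from blocks with at least two units until $\mathrm{sv}(M)\le d$.
   - Choose $Z$ by $z=k-|S_1|-T'+\mathrm{sv}(M)$ greedy steps for $\sigma(\cdot\mid M)$.
   - Take $S_1$, $Z$ and the seeds of $M$. Add priority nodes that increase $g$ until $g=T$, and record the result.
3. Return the recorded set of largest spread.

The seeds of $M$ and the added priority nodes number at most $T'-\mathrm{sv}(M)$, so every recorded set is feasible. Each search makes at most $(T+1)(n+1)$ moves, and each neighborhood has polynomial size.

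### 5.2. Theoretical Analysis

Given a partition of the vertices of a hypergraph, call an edge *internal* if it lies within one part.

**Lemma 4.** *Consider a hypergraph of maximum degree at most 3, with $a$ edges of size 2 and $b$ edges of size 3, possibly repeated. Its vertices can be partitioned into parts of size at most 300 so that at least $(14a+3b)/25$ edges are internal.*

**Proof.** Give a 2-edge score $11$ if it is internal and $-14$ otherwise. Give a 3-edge score $22$ if it is internal and $-3$ otherwise. We need a partition of nonnegative total score.

Take a maximal set of edges whose vertex–edge incidence graph is a forest. Every other edge has two vertices in a common tree, and we charge it to that tree. Consider a tree with $q$ vertices, $a'$ edges of size 2 and $b'$ edges of size 3. Then $q=a'+2b'+1$, and the number of edges charged to it is at most
$$(3q-2a'-3b')/2=(a'+3b'+3)/2.$$

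*Case 1: $q\le100$.* Make the tree one part. If $q=1$, nothing is charged to it. Otherwise, its charged 2-edges are internal. Its own and charged edges thus score at least $11a'+22b'-\frac32(a'+3b'+3)>0$.

*Case 2: $q>100$.* Root the tree at a vertex. Repeatedly cut a lowest edge with at least 100 remaining vertices below it, and detach those vertices. This makes at most $q/100$ cuts. Each resulting component has at most $1+3\cdot99$ vertices and becomes a part. A cut lowers the score by 25, so the score is at least
$$11a'+22b'-7(a'+3b'+3)-\frac q4\ \ge\ \frac{q-1}2-21-\frac q4>0.$$
Summing over the trees proves the lemma. □

The set $S^*$ reaches the nodes of at least $T_i'$ units of each index $i$. Choose exactly $T_i'$ of these units and assign each to a seed of $S^*$ that reaches it. This gives a packing $M^*$ with $T'$ units and distinct seeds. Let $d^*=\mathrm{sv}(M^*)$, and let $A\subseteq S^*$ be the set of seeds without a block. Then
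$$|A|\le k-T'+d^*. \tag{6}$$
We analyze the iteration with $d=d^*$ if $d^*<1000$, and with $d=\lfloor25d^*/36\rfloor$ otherwise. Since $25/36-1/1000>\ln2$, both cases give $d\ge d^*\ln2$.

**Lemma 5.** *In this iteration, the final packing satisfies $\mathrm{sv}(M)=d$ and $\sigma(M\cup M^*)\le2\sigma(M)$.*

**Proof.** Choose an injection from the units of $M$ to those of $M^*$ that preserves indices and fixes common units. For $J\subseteq M^*$, construct $M_J$ as follows: delete the units of $M$ whose images lie in $J$, remove the emptied blocks, and insert $J$. The properties of the injection ensure that $M_J$ is a packing. The change in saving is
$$\chi(J)=\mathrm{sv}(J)-\#\{\text{deleted units}\}+\#\{\text{emptied blocks}\}.$$
Disjoint sets $J,J'$ empty disjoint sets of blocks, and $\chi(J\cup J')\ge\chi(J)+\chi(J')$. Also, $M_J$ and $M$ differ in at most $7|J|$ blocks.

Let $M$ have $a$ blocks with two units and $b$ blocks with three, so $\mathrm{sv}(M)=a+2b$. View each of these blocks as an edge joining the blocks of $M^*$ that contain its images. This hypergraph has maximum degree at most 3. For a partition of $M^*$ with $I$ internal edges, summing over its parts gives
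$$\sum_J\chi(J)=d^*-(2a+3b-I). \tag{7}$$

*Case 1: $d^*\ge1000$.* Apply Lemma 4. An edge with fewer vertices than units only helps: single-vertex edges are always internal, and 2-edges have a larger coefficient than 3-edges. So $I\ge(14a+3b)/25$, and (7) is at least $d^*-\frac{36}{25}\mathrm{sv}(M)$.

*Case 2: $d^*<1000$.* Use the connected components as parts. Each has at most $\mathrm{sv}(M)+1\le1000$ vertices, and (7) equals $d^*-\mathrm{sv}(M)$.

In both cases the parts have size at most 1000. The sum (7) is nonnegative, and it is positive if $\mathrm{sv}(M)<d$. In that event some part gives an improving move. Hence $\mathrm{sv}(M)=d$.

The values $\chi(J)$ of the parts are integers in $[-3000,3000]$. Lower positive values until their total is zero, and split the values into minimal nonempty zero-sum groups. Each group can be ordered so that its partial sums stay in $[-3000,3000]$. By minimality, its nonempty partial sums are distinct, so it has at most 6001 terms.

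Merging the parts in each group gives a partition $J_1,\dots,J_h$ of $M^*$. Every $M_{J_i}$ is a neighbor of $M$ with saving at least $d$. Let $D_i$ be the set of blocks emptied by $J_i$. Local optimality and submodularity give
$$\sigma(M)\ge\sigma(M_{J_i})\ge\sigma(M\setminus D_i)+\sigma(J_i\mid M).$$
Since the sets $D_i$ are disjoint,
$$\sigma(M^*\mid M)\le\sum_i\sigma(J_i\mid M)\le\sum_i\big(\sigma(M)-\sigma(M\setminus D_i)\big)\le\sigma(M).\qquad\square$$

**Theorem 4.** *On deterministic networks with any number of priority sets whose integer thresholds sum to at most $k$, GLE returns in polynomial time a feasible set $S$ with $\sigma(S)\ge\mathsf{OPT}/2$.*

**Proof.** In the iteration of Lemma 5, inequality (6) gives
$$z\ge\tfrac34(k-T')+d^*\ln2\ge|A|\ln2.$$
If $A\ne\emptyset$, the standard greedy bound yields
$$\sigma(Z\mid M)\ge(1-e^{-z/|A|})\,\sigma(A\mid M)\ge\tfrac12\sigma(A\mid M).$$
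The outer inequality is trivial if $A=\emptyset$. By submodularity and Lemma 5,
$$\sigma(A\mid M)\ge\mathsf{OPT}-\sigma(M\cup M^*)\ge\mathsf{OPT}-2\sigma(M).$$
Therefore $\sigma(S)\ge\sigma(M)+\frac12\big(\mathsf{OPT}-2\sigma(M)\big)=\mathsf{OPT}/2$. □

## 6. Conclusions

Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the optimal ratio for IMP on $\gamma$-strong instances with $T<k$ and $|U|\ge2T$ is $\Theta(\gamma)$. On deterministic networks with $T\le k$, it lies between $1/2$ and $0.631$.

Two questions remain open. The first is the exact ratio on deterministic networks. The second is the ratio for fixed $\gamma<1$ when $|U|$ is close to $T$, where too few unclaimed priority nodes remain to complete a rounded solution.
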